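# Noisy decentralized gradient steps find well-conditioned global minimizers on spatial networks of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized methods for problems with non-convex constraints usually guarantee local convergence or stationarity. Annealing methods reach global minimizers, but their general complexity bounds are exponential in the number of variables. This paper gives conditions under which the number of subsystems does not enter the bound. We consider smooth subsystems of bounded size, a known search box, and a network of polynomial volume growth. The global minimizer is assumed to be well conditioned: the augmented Lagrangian grows quadratically on the whole box, and constraint qualification and strict complementarity hold with fixed constants. Exponentially many other local minimizers are allowed. We prove that noisy gradient steps, followed by a local median and noise-free steps, bring each subsystem within $\varepsilon$ of the global minimizer with probability $1-\beta$ in $O(\ln\frac1{\varepsilon\beta})$ rounds of neighbor communication, from any starting point. The hidden constant is very large, but independent of the number of subsystems. Without the conditioning assumption, a size-independent number of rounds still gives approximate feasibility and global optimality on average. On expander networks, the noisy iteration can be trapped for an exponentially long time.

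## I. Introduction

Optimal power flow, distributed predictive control and distributed estimation lead to optimization problems in which many subsystems with non-convex constraints are coupled through a network. Following [1], we call an algorithm *decentralized* if only neighbors communicate, and *essentially decentralized* if a few scalars are also exchanged globally.

The interior point method d-IP of Engelmann, Stomberg and Faulwasser [1] is essentially decentralized and converges superlinearly near a regular local minimizer. Its authors name decentralized globalization as an open direction. ALADIN [2] and decentralized SQP [3] also converge fast locally. Splitting methods such as [4], [5] aim at stationary points. None of these guarantees distinguishes the global minimizer from the other local minimizers.

Adding noise to a gradient method is the classical way to make this distinction [6], and distributed variants converge asymptotically [7]. However, the general finite-time bounds are exponential in the dimension [8], [9]. For a network they are exponential in the number $N$ of subsystems.

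The closest size-independent results concern lattice spin systems. Fast relaxation is known under strong spatial mixing, which requires decay of correlations for all boundary values [10], [11]. A weaker mixing condition suffices for monotone systems [11] and for finite-valued spins in two dimensions [12]. In higher dimensions, a unique stable minimizer does not imply strong mixing [13]. We know of no result that covers continuous, non-monotone interactions with arbitrary local minima under a growth condition alone.

This paper proves such a result and turns it into a decentralized algorithm. We assume bounded smooth subsystems and a known search box.

- If the network has polynomial volume growth and the global minimizer is well conditioned, each subsystem finds its part of that minimizer at a linear rate independent of $N$ (Theorem 1). The key step is an entropy inequality for the low-temperature Gibbs measure (Theorem 2).
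- On the same networks and without any regularity of the minimizer, the expected optimality gap and squared infeasibility per subsystem fall below $\varepsilon$ in a number of rounds independent of $N$ (Theorem 3).
- Bounded degree cannot replace the geometric assumption. On expanders, the noisy iteration can stay near a wrong minimizer for exponentially many rounds (Proposition 1).

If subsystems could form clusters, pool their models and solve the cluster problems globally, a size-independent rate would follow from a short argument (Lemma 2) in the spirit of shifting [14] and overlapping Schwarz schemes [15]. Our algorithm does none of this. The difficulty is to show that the plain noisy iteration inherits the speed of a cluster scheme it never executes. For this we combine information percolation [16] with a chaining inequality for relative entropy [17]. Our constants are too large for practical tuning, so the results concern scaling in $N$ and $\varepsilon$.

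Section II states the problem and the assumptions, and Section III gives the algorithm. Section IV contains the convergence analysis. Section V compares grids with expanders.

## II. Preliminaries and problem statement

Let $\mathcal S=\{1,\dots,N\}$. As in [1], the problem is

$$
\begin{aligned}
\min_x\;& f(x)=\sum_{i\in\mathcal S}f_i(x_i)\\
\text{s.t. }& g_i(x_i)=0,\quad h_i(x_i)\le 0\quad(i\in\mathcal S),\qquad Ax=\sum_{i\in\mathcal S}A_ix_i=b .
\end{aligned}\tag{1}
$$

Two subsystems are neighbors if they appear in a common coupling row. Let $y=(\gamma,\mu,\lambda)$ be the multipliers of the three groups of constraints, and let $\mathcal L(x,y)$ be the Lagrangian. Each entry of $\lambda$ is stored by one subsystem that appears in its row. Subsystem $i$ thus holds a vector $z_i=(x_i,y_i)$.

The search box $Z$ restricts every coordinate of $z$ to $[-a,a]$. Norms are Euclidean, except for $\|z\|_\infty=\max_i\|z_i\|$. With slacks $v\ge0$, put
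$$c(x,v)=\big(g(x),\,h(x)+v,\,Ax-b\big).$$

**Assumption 1 (Spatial network).** The subsystems have positions in $\mathbb Z^d$. At most $\bar n$ share a position, and the positions of neighbors differ by at most one in each coordinate.

The algorithm does not use the positions. They exist whenever the number of subsystems within $k$ hops of any subsystem is bounded by a fixed polynomial in $k$, with $d$ depending only on that polynomial [18].

**Assumption 2 (Bounded data).** Each $z_i$ has dimension at most $\bar n$. On the box, $f_i,g_i,h_i$ and their partial derivatives up to order four are continuous and bounded by $L$. The entries of $A$ and $b$ are also bounded by $L$.

**Assumption 3 (Well-conditioned global minimizer).** There are $\sigma,\rho_0>0$ and a KKT point $z^\star=(x^\star,y^\star)$, with all coordinates in $[-a+\sigma,a-\sigma]$, such that:

1. for all $x$ in the box and all $v\ge 0$,
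$$f(x)+y^{\star\top}c(x,v)+\tfrac{\rho_0}{2}\|c(x,v)\|^2\ge f(x^\star)+\sigma\|x-x^\star\|^2;$$
2. the Jacobian $J$ at $x^\star$ of the equality, active inequality and coupling constraints satisfies $\|J^\top w\|\ge\sigma\|w\|$ for all $w$;
3. $\mu^\star-h(x^\star)\ge\sigma$ componentwise.

By item 1, $x^\star$ is the unique global minimizer among the feasible points in the box.

**Remark 1 (Scope of Assumption 3).** For a single problem, such constants exist if the global minimizer is unique, $z^\star$ is interior to the box, and LICQ, the second-order sufficient condition and strict complementarity hold, cf. [19]. The restriction is that the constants must not deteriorate as $N$ grows.

Nothing is assumed about other stationary points. For example, let subsystem $i$ have a scalar $w_i$ with $w_i^2=1$, copies $u_{ij}=w_j$ of its neighbors' scalars, and cost $0.01(w_i-1)^2+\sum_j(w_i-u_{ij})^2$. On a grid, Assumption 3 holds uniformly with $y^\star=0$, and all $2^N$ feasible points are strict local minimizers. $\square$

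Throughout, $C$ denotes a positive number that depends only on the *problem constants* $(d,\bar n,a,L,\sigma,\rho_0)$. A number $C_\tau$ may also depend on the noise level $\tau$. Both may change from line to line, and neither depends on $N$.

### A. A primal-dual merit function

Let $F(z)=\big(\nabla_x\mathcal L(x,y),\ \operatorname{diag}(\mu)h(x)\big)$. We use an exact augmented Lagrangian of the type introduced by Di Pillo and Grippo [20],

$$
\Phi(z)=\min_{v\ge0}\Big\{f(x)+y^\top c(x,v)+\tfrac\rho2\|c(x,v)\|^2\Big\}+\tfrac\sigma2\|F(z)\|^2 .\tag{2}
$$

It couples subsystems at most two hops apart. We therefore halve all positions and round them down. Let $\operatorname{dist}(i,j)$ be the maximum-norm distance of the new positions, and let $\mathcal N_n(i)=\{j:\operatorname{dist}(i,j)\le n\}$. Then $|\mathcal N_n(i)|\le C(n+1)^d$.

**Lemma 1.** Under Assumptions 1–3 there is a $\rho$, depending only on the problem constants, for which:

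- **(M1)** On $Z$, $\|\nabla_i\Phi\|\le C$ and $\|\nabla_i\Phi(z)-\nabla_i\Phi(z')\|\le C\sum_{j\in\mathcal N_1(i)}\|z_j-z_j'\|$.
- **(M2)** On $Z$, $\Phi(z)-\Phi(z^\star)\ge m\|z-z^\star\|^2$ with $m=1/C$.
- **(M3)** The set $\{\|z-z^\star\|_\infty\le1/C\}$ lies in $Z$. On it, $\Phi$ has continuous third partial derivatives bounded by $C$.

The proof is in Appendix A. The analysis uses only (M1)–(M3), so it applies to every function with these properties.

### B. The Langevin diffusion

Let $\pi$ be the probability measure on $Z$ with density proportional to $e^{-\Phi/\tau}$. We write $D(\cdot\|\cdot)$ for relative entropy and $I(\nu)=\int\|\nabla\ln\frac{d\nu}{d\pi}\|^2d\nu$. We use three standard facts.

- **(F1)** A probability measure on a cube with bounded log-density satisfies a logarithmic Sobolev inequality. Its constant depends only on the side length and on the oscillation of the log-density. A product of such measures satisfies the inequality with the largest of their constants [21, Ch. 5].
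- **(F2)** The Skorokhod map $\Gamma$, which reflects a path into an interval, is Lipschitz in the supremum norm with an absolute constant. On piecewise constant paths it acts by successive projections [22]. We apply it coordinatewise.
- **(F3)** For independent standard Brownian motions $\Xi_i$, the reflected diffusion
$$Y_i=\Gamma\Big(z_i^0-\int_0^{\cdot}\nabla_i\Phi(Y(t))\,dt+\sqrt{2\tau}\,\Xi_i\Big)\tag{3}$$
is reversible with respect to $\pi$. Its law $\nu_t$ satisfies $\frac{d}{dt}D(\nu_t\|\pi)=-\tau I(\nu_t)$ [21, Sec. 5.2].

## III. The decentralized method

Let $\Pi$ clip each coordinate to $[-a,a]$, and let the $\xi_i^k$ be independent standard Gaussian vectors.

**Algorithm 1** (executed by every subsystem $i$)

1. Initialization: any $z_i^0$ in the box, parameters $\tau,\alpha,\alpha_1,K,K_1$ and an odd $M$.
2. For $k=0,\dots,MK-1$, set
$$z_i^{k+1}=\Pi\big(z_i^k-\alpha\nabla_i\Phi(z^k)+\sqrt{2\alpha\tau}\,\xi_i^k\big).\tag{4}$$
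3. Set $z_i$ to the coordinatewise median of $z_i^K,z_i^{2K},\dots,z_i^{MK}$.
4. Repeat $K_1$ times: $z_i\leftarrow\Pi(z_i-\alpha_1\nabla_i\Phi(z))$.
5. Return $z_i$.

**Remark 2 (Communication).** One evaluation of $\nabla\Phi$ takes two exchanges between neighbors. The first carries the relevant entries of $\lambda$ and $A_ix_i$. The second carries those of $A_i\nabla_{x_i}\mathcal L$, which enter $\nabla_\lambda\Phi=Ax-b+\sigma A\nabla_x\mathcal L$. The local work consists of first derivatives and one Hessian-vector product. All parameters are fixed in advance from the problem constants and the tolerances, so nothing is communicated globally. $\square$

## IV. Global convergence

**Theorem 1 (Size-independent convergence to the global minimizer).** Suppose Assumptions 1–3 hold. There are $\tau_0,\alpha_1>0$ and, for each $\tau\in(0,\tau_0]$, numbers $T,\alpha_0>0$, which depend only on the problem constants and $\tau$, with the following property.

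Let $0<\alpha\le\alpha_0$, $K=\lfloor T/\alpha\rfloor$ and $\varepsilon,\beta\in(0,\frac12]$. Then there are $M,K_1\le C\ln\frac1{\varepsilon\beta}$, depending only on the problem constants, $\varepsilon$ and $\beta$, such that for every $z^0\in Z$ the output of Algorithm 1 satisfies
$$\mathbb P\big(\|z_i-z_i^\star\|\le\varepsilon\big)\ge1-\beta\qquad\text{for each } i\in\mathcal S. \qquad\square$$

**Remark 3 (Use as a globalization routine).** Replace $(\varepsilon,\beta)$ by $(\varepsilon/\sqrt N,\beta/N)$. Then $O(\ln\frac N{\varepsilon\beta})$ rounds give $\|z-z^\star\|\le\varepsilon$ for the whole primal-dual vector with probability $1-\beta$. This is the kind of initial guess that locally convergent methods such as d-IP require. $\square$

Theorem 1 rests on the following estimate.

**Theorem 2 (Entropy inequality at low temperature).** Suppose (M1)–(M3) hold and $\tau\le\tau_0$. For every probability measure $\nu$ on $Z$ and every integer $n\ge1$,
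$$D(\nu\|\pi)\le C_\tau n^{d+1}I(\nu)+C_\tau Ne^{-n}.\tag{5}$$
Consequently, for every starting point and all $t\ge1$, the diffusion (3) satisfies
$$D(\nu_t\|\pi)\le C_\tau N\exp\big(-t^{1/(d+2)}/C_\tau\big).\tag{6}$$

In particular, the diffusion mixes in time $O(\ln^{d+2}N)$. In Subsections A–D we translate so that $z^\star=0$ and $\Phi(0)=0$, and we put $H=\nabla^2\Phi(0)$.

### A. Minimization over blocks

The following construction is used only in the proofs. For an integer $R\ge1$ let $P=(d+1)(2R+1)$. For $k=0,\dots,d$, the *wall* $W_k$ consists of the subsystems with some position coordinate congruent to $k(2R+1)$ modulo $P$.

The wall cuts the remaining subsystems into cubic *blocks*. Different blocks have distance at least two. The boundary $\partial B$ of a block $B$ is the set of outside subsystems within distance one of $B$. It lies in $W_k$, within distance $P$ of every member of $B$.

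Any $2R+1$ consecutive integers contain exactly one multiple of $2R+1$. There are $d$ coordinates and $d+1$ walls, so
$$\text{every ball }\mathcal N_R(i)\text{ misses at least one wall.}\tag{7}$$

*Stage* $k$ updates all blocks of $W_k$ and keeps the wall fixed. A *cycle* consists of stages $0,\dots,d$. By (7), a cycle updates every subsystem. We call $z$ *$\eta$-optimal on $B$* if changing $z_B$ within the box cannot decrease $\Phi$ by more than $\eta^2$.

**Lemma 2 (Contraction).** There are $C_0\ge1$ and $\theta\in(0,1)$, depending only on the problem constants, such that $\eta$-optimality on $B$ implies
$$\|z_i\|\le C_0\Big(\eta+\max_{j\in\partial B}\theta^{\operatorname{dist}(i,j)}\|z_j\|\Big),\qquad i\in B.\tag{8}$$
For a suitable $R\le C$, a cycle of $\eta$-optimal updates $z\mapsto z^+$ satisfies
$$\|z_i^+\|\le\tfrac12\max_{j\in\mathcal N_{(d+1)P}(i)}\|z_j\|+C\eta .\tag{9}$$
After only $k$ stages, (9) holds with $C$ in place of $\frac12$ and radius $kP$. The same statements hold for the quadratic model $\frac12z^\top Hz$ on the whole space. Empty maxima are zero.

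*Proof.* For $U\subseteq B$, let $z^U$ agree with $z$ on $U$ and vanish elsewhere. Then
$$\Phi(z)-\Phi(z-z^U)-\Phi(z^U)=\int_0^1\sum_{j\in U}z_j^\top\big[\nabla_j\Phi(z-z^U+tz^U)-\nabla_j\Phi(tz^U)\big]dt .$$
By $\eta$-optimality, $\Phi(z)-\Phi(z-z^U)\le\eta^2$. With (M1) and (M2) we get
$$m\|z^U\|^2\le\eta^2+C\sum_{j\in U}\ \sum_{l\in\mathcal N_1(j)\setminus U}\|z_j\|\|z_l\|.\tag{10}$$

Fix $i\in B$ and $\vartheta\in[\frac12,1)$. Put $w_j=\vartheta^{\operatorname{dist}(i,j)}$ and
$$X=\sum_{j\in B}w_j\|z_j\|^2,\qquad X_\partial=\sum_{j\in\partial B}w_j\|z_j\|^2 .$$
Apply (10) to $U=B\cap\mathcal N_n(i)$, multiply by $(1-\vartheta)\vartheta^n$, and sum over $n\ge0$. A pair $(j,l)$ with $l\in B$ can occur only for $n=\operatorname{dist}(i,j)$, so its weight is at most $(1-\vartheta)w_j$. A pair with $l\notin B$ has weight $w_j$. Since $w_j\le2w_l$, the Cauchy–Schwarz inequality gives
$$mX\le\eta^2+C(1-\vartheta)X+C\sqrt{XX_\partial},$$
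with $C$ independent of $\vartheta$ and $B$. Choose $\vartheta$ with $C(1-\vartheta)\le m/2$. Then $\|z_i\|^2\le X\le C(\eta^2+X_\partial)$. Polynomial volume growth gives $\sum_j\sqrt{w_j}\le C$, and (8) follows with $\theta=\vartheta^{1/4}$.

By (8), the norm at any subsystem $i$ after stage $k$ is at most $C_0(\eta+\max_j\theta^{\operatorname{dist}(i,j)}\|z_j\|)$. Here $j$ ranges over $W_k\cap\mathcal N_P(i)$ and $z_j$ is the value before the stage. For $i\in W_k$ this holds with $j=i$.

Iterating backwards through the cycle produces chains that start at $i$ and visit every wall. By (7), each such chain has length greater than $R$. The old values therefore enter with a factor of at most $C_0^{d+1}\theta^R$. We fix $R$ so that this is at most $\frac12$. Stopping after $k$ stages gives the intermediate bound.

The quadratic model satisfies (M2) and the Lipschitz bound of (M1). Nothing else was used. $\blacksquare$

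### B. Resampling of blocks forgets the starting point

Let $E_k$ be the Markov kernel that resamples all variables outside $W_k$ from $\pi$, conditionally on the wall. It preserves $\pi$. Under $E_k$ the blocks are resampled independently, from laws $\pi_B(\cdot|u)$ that depend only on $u=z_{\partial B}$.

Put
$$s=\tau^{9/20},\qquad r=\tau^{2/5},\qquad p=\tau^{1/10},\qquad G_B=-H_{BB}^{-1}H_{B,\partial B}.$$
Let $\omega_B$ be a centered Gaussian vector with covariance $\tau H_{BB}^{-1}$, conditioned on $\|\omega_B\|\le s$. Note that $\sqrt\tau\ll s\ll r$ as $\tau\to0$.

**Lemma 3 (Block laws).** For $\tau\le1/C$:

(a) For every $u$, the $s$-optimal values have probability at least $1-\tau$ under $\pi_B(\cdot|u)$.

(b) If $\|u\|_\infty\le r$ and $\|u-u'\|_\infty\le\tau$, then $\pi_B(\cdot|u)\ge(1-p)\operatorname{law}(G_Bu'+\omega_B)$ as measures.

This is a Laplace approximation, proved in Appendix B. Let $k_\tau=\lceil2\log_2(1/\tau)\rceil$. An *epoch* consists of $2k_\tau+1$ cycles of the kernels $E_0,\dots,E_d$. Put $\ell=(2k_\tau+1)(d+1)P$.

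**Lemma 4 (Simultaneous coupling of all starting points).** For $\tau\le1/C$, an epoch can be realized as a random map $Z\to Z$. Its randomness is independent of the input and includes one independent coin per block update. Call $i$ *bad* if the coin of some block meeting $\mathcal N_\ell(i)$ fails. Then:

(a) For fixed randomness, the output at $i$ depends only on the input in $\mathcal N_\ell(i)$.

(b) If $i$ is not bad, the output at $i$ is the same for all inputs and has norm at most $r/2$.

(c) $\max_i\mathbb P(i\text{ is bad})\cdot\max_j|\mathcal N_\ell(j)|\le1/16$.

*Proof.* Give every block update a coin that fails with probability $p$, a copy of $\omega_B$, and a uniform random variable, all independent. Split the epoch into three phases of $k_\tau$, $k_\tau$ and one cycles.

Define a reference process $\zeta$ that starts at zero at the beginning of phase 2. It is updated by $\zeta_B\leftarrow G_B\zeta_{\partial B}+\omega_B$, whatever the coins show. It does not depend on the input.

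If the coin succeeds, update $z_B$ as follows, with $u=z_{\partial B}$.

- *Phase 1:* sample from $\pi_B(\cdot|u)$ conditioned on $s$-optimality.
- *Phase 2:* if $\|u\|_\infty\le r$, set $z_B=G_Bu+\omega_B$.
- *Phase 3:* if $\|u\|_\infty\le r$ and $\|u-\zeta_{\partial B}\|_\infty\le\tau$, set $z_B=G_B\zeta_{\partial B}+\omega_B$.
- In all other cases, sample from $\pi_B(\cdot|u)$.

By Lemma 3, the law $\nu'$ prescribed by these rules satisfies $(1-p)\nu'\le\pi_B(\cdot|u)$. If the coin fails, sample from $(\pi_B(\cdot|u)-(1-p)\nu')/p$. All sampling uses the uniform variable. Given the past, each update then has law $\pi_B(\cdot|u)$. Each stage has range at most $P$, which proves (a).

For (b), suppose $i$ is not bad. Call a value at subsystem $j$ *relevant* if $\operatorname{dist}(i,j)$ is at most $P$ times the number of remaining stages. Relevant values are computed only from relevant values and successful coins. The chains in the proof of Lemma 2 also pass only through relevant values.

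After phase 1, (9) bounds all relevant values by $C2^{-k_\tau}+Cs\le Cs$, for every input.

The update $G_Bu+\omega_B$ is $Cs$-optimal for the quadratic model. By Lemma 2, $\|\zeta\|_\infty\le Cs$ at all times. Likewise, applying this linear update throughout phase 2 would keep the relevant values of $z$ below $Cs$. For small $\tau$ we have $Cs\le r/2$. By induction over the stages, the linear update is therefore the one used for all relevant values in phase 2.

On relevant values, $z-\zeta$ thus evolves by exact block minimization of the quadratic model. At the end of phase 2 it is at most $2^{-k_\tau}Cs\le\tau$. In phase 3, every relevant update sets $z_B=\zeta_B$ and preserves this bound. Subsystem $i$ is updated in phase 3, so its output is $\zeta_i$. This proves (b).

Finally, at most $Ck_\tau^{d+1}$ coins can make $i$ bad, and $|\mathcal N_\ell(j)|\le Ck_\tau^d$. Since $p\,k_\tau^{2d+1}\to0$ as $\tau\to0$, (c) follows. $\blacksquare$

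### C. From block resampling to the diffusion

We write $\nu_U$ for the marginal of $\nu$ on $U\subseteq\mathcal S$. The next lemma needs only (M1) and holds for every $R$.

**Lemma 5 (Entropy estimates).**

(a) If $Q$ is a product of $n$ of the kernels $E_k$, then $D(\nu\|\nu Q)\le n\,C_{\tau,R}\,I(\nu)$, where $C_{\tau,R}$ may also depend on $R$.

(b) There is $\Theta=C_\tau$, independent of $R$, such that the law $\nu'$ after one cycle satisfies $d\nu'_U/d\pi_U\le e^{\Theta|U|}$ for all $U$ and all initial laws.

(c) The diffusion (3) satisfies $D(\nu_1\|\pi)\le C_\tau N$ for every starting point.

*Proof.* (a) For any $\nu'$, the chain rule gives
$$D(\nu\|\nu'E_k)=D(\nu\|\nu E_k)+D(\nu_{W_k}\|\nu'_{W_k})\le D(\nu\|\nu E_k)+D(\nu\|\nu').$$
As in [17], induction bounds $D(\nu\|\nu Q)$ by a sum of $n$ terms $D(\nu\|\nu E_k)$, all with the *same* measure $\nu$. Given the wall, $\pi$ is a product over blocks of bounded size. Applying (F1) to this product and averaging over the wall gives $D(\nu\|\nu E_k)\le C_{\tau,R}I(\nu)$.

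(b) Changing $z_U$ changes $\Phi$ by at most $C|U|$. Under $\pi$, the density of $z_U$ given any set of other variables therefore lies between $e^{-\Theta|U|/2}$ and $e^{\Theta|U|/2}$. Split $U$ according to the last stage that updates each member. Multiplying the upper bounds shows that $\nu'_U$ has density at most $e^{\Theta|U|/2}$. Divide by the lower bound for $\pi_U$.

(c) Let $\bar\nu$ be the law at time one of (3) without drift. Girsanov's theorem gives $D(\nu_1\|\bar\nu)\le\sup\|\nabla\Phi\|^2/(4\tau)\le C_\tau N$. The measure $\bar\nu$ is a product of one-dimensional laws with bounded densities. Hence $d\bar\nu/d\pi\le e^{C_\tau N}$, and (c) follows. $\blacksquare$

*Proof of Theorem 2.* We may assume $I(\nu)<\infty$. Then $D(\nu\|\pi)<\infty$ by (F1). Let $Q$ consist of one cycle followed by $n$ independent epochs. Let $\nu'$ be the law after the first cycle, and put $\varphi=d(\nu Q)/d\pi$.

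*Step 1: few inputs matter.* Let $\Psi$ be the random map given by the $n$ epochs. Let $\mathcal T$ be the set of all $i_0$ for which there are $i_1,\dots,i_n$ with $\operatorname{dist}(i_{k-1},i_k)\le\ell$ and $i_k$ bad in epoch $k$. By Lemma 4(a) and (b), $\Psi(z)$ depends on $z$ only through $z_{\mathcal T}$. Lemma 4(c), independence of the epochs and a union bound give
$$\mathbb P(i\in\mathcal T)\le e^{-n}.$$

The event $\{i\in\mathcal T\}$ depends only on coins of blocks meeting $\mathcal N_{(n+1)\ell}(i)$. Greedy coloring thus splits $\mathcal S$ into $\chi\le C_\tau n^d$ classes, within each of which these events are mutually independent. Hölder's inequality over the classes gives
$$\mathbb E\,e^{|\mathcal T|/\chi}\le\prod_{i\in\mathcal S}\big(1+(e-1)e^{-n}\big)^{1/\chi}\le\exp(2Ne^{-n}/\chi).\tag{11}$$

*Step 2: a moment of $\varphi$.* Let $X\sim\pi$ be independent of the randomness of the epochs, and put $V=(d\nu'_{\mathcal T}/d\pi_{\mathcal T})(X_{\mathcal T})$. Then $\Psi(X)\sim\pi$. For every bounded test function $\psi$,
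$$\int\psi\,d(\nu Q)=\mathbb E\big[\psi(\Psi(X))\,V\big].$$
Hence $\varphi(\Psi(X))=\mathbb E[V\mid\Psi(X)]$.

Given the randomness of the epochs, $V$ has mean one, and $V\le e^{\Theta|\mathcal T|}$ by Lemma 5(b). For $q=1+1/(\Theta\chi)$, Jensen's inequality yields
$$\int\varphi^q\,d\pi\le\mathbb EV^q\le\mathbb E\,e^{|\mathcal T|/\chi}.\tag{12}$$

*Step 3: absorption.* The variational formula for relative entropy gives
$$D(\nu\|\pi)=D(\nu\|\nu Q)+\int\ln\varphi\,d\nu\le D(\nu\|\nu Q)+\frac1q\Big(D(\nu\|\pi)+\ln\int\varphi^qd\pi\Big).$$
Rearranging and inserting (11) and (12), we obtain
$$D(\nu\|\pi)\le(1+\Theta\chi)\,D(\nu\|\nu Q)+2\Theta Ne^{-n}.$$
The kernel $Q$ has at most $C_\tau n$ stages, so Lemma 5(a) proves (5).

By (F3), (5) and Lemma 5(c),
$$D(\nu_t\|\pi)\le C_\tau N\Big(e^{-(t-1)/(C_\tau n^{d+1})}+e^{-n}\Big).$$
The choice $n=\lceil t^{1/(d+2)}\rceil$ gives (6). $\blacksquare$

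### D. Removing the dependence on the network size

The factor $N$ in (6) can be removed because, in bounded time, a subsystem is affected almost only by a bounded part of the network.

**Lemma 6 (Localization and discretization).** Suppose (M1) holds. Fix $i$, $n$ and $T$. Let $Y$ solve (3) on $\mathcal N_n(i)$, with all other variables frozen at any values in the box. Then (4) can be coupled with $Y$ so that
$$\mathbb E\big\|z_i^{\lfloor T/\alpha\rfloor}-Y_i(T)\big\|\le e^{CT}\delta(\alpha)+C\frac{(CT)^{n+1}}{(n+1)!}.\tag{13}$$
The function $\delta$ depends only on the problem constants, $\tau$ and $T$, and $\delta(\alpha)\to0$ as $\alpha\to0$.

The proof is in Appendix C.

*Proof of Theorem 1.*

*Step 1: one sample.* Take $n=\lceil e^2CT\rceil$ with $C$ from (13), so that the last term in (13) is at most $Ce^{-n}$. Freeze the variables outside $\mathcal N_n(i)$ at $z^\star=0$. The restricted function satisfies (M1)–(M3) with the same constants and has at most $C(n+1)^d$ subsystems. Let $\pi'$ be its Gibbs measure.

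An epoch preserves $\pi'$, so Lemma 4(b) and (c) give $\pi'(\|z_i\|>r/2)\le1/16$. By (6) and Pinsker's inequality, for $T\ge1$,
$$\mathbb P\big(\|Y_i(T)\|>r/2\big)\le\tfrac1{16}+C_\tau T^{d/2}\exp\big(-T^{1/(d+2)}/C_\tau\big).$$
Choose $T$ so large that this is at most $1/8$ and $Ce^{-n}\le r/32$. Then choose $\alpha_0\le T$ so that $e^{CT}\delta(\alpha)\le r/32$ for $\alpha\le\alpha_0$. Markov's inequality applied to (13) gives
$$\mathbb P\big(\|z_i^K\|>r\big)\le\tfrac14\qquad\text{for all }i\text{ and all }z^0\in Z.\tag{14}$$

*Step 2: noise-free steps.* Choose $\alpha_1=1/C$ with $\alpha_1\|H\|\le1$. The matrix $(\mathrm{Id}-\alpha_1H)^k$ has norm at most $(1-\alpha_1m)^k$ and couples only subsystems within distance $k$. Therefore
$$\|(\mathrm{Id}-\alpha_1H)^kz\|_\infty\le C(k+1)^{d/2}(1-\alpha_1m)^k\|z\|_\infty .$$
Fix $k\le C$ so that this factor is at most $\frac14$.

By (M3), near zero the projection is inactive, and $k$ noise-free steps differ from their linearization by at most $C\|z\|_\infty^2$. So there is $r_1=1/C$ such that $k$ steps halve $\|z\|_\infty$ whenever $\|z\|_\infty\le r_1$. From this set, $K_1\le C\ln(1/\varepsilon)$ steps give $\|z\|_\infty\le\varepsilon$. The radius $r_1$ does not depend on $\tau$, so we may choose $\tau_0$ with $\sqrt{\bar n}\,\tau_0^{2/5}\le r_1$.

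*Step 3: the median.* By (14) and the Markov property, each of the $M$ samples of a subsystem has norm above $r$ with conditional probability at most $\frac14$. By the Azuma–Hoeffding inequality, this happens for at least half of them with probability at most $e^{-M/8}$. Otherwise the median has norm at most $\sqrt{\bar n}\,r\le r_1$.

The output at $i$ depends only on the medians in $\mathcal N_{K_1}(i)$. If these all have norm at most $r_1$, set the other medians to zero. This leaves the output at $i$ unchanged, and Step 2 bounds it by $\varepsilon$. The failure probability is thus at most $C(K_1+1)^de^{-M/8}$. It is below $\beta$ for some odd $M\le C\ln\frac1{\varepsilon\beta}$. $\blacksquare$

### E. Problems without a well-conditioned minimizer

Without Assumption 3, an averaged guarantee remains. Its proof is a finite-network version of Holley's free energy argument [23]. Let
$$c_+(x)=\big(g(x),\max\{h(x),0\},Ax-b\big),\qquad \Phi_0=f+\tfrac\rho2\|c_+\|^2 .$$

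**Theorem 3 (Approximate global optimality).** Suppose Assumptions 1 and 2 hold and the box contains a feasible point. Let $f^\star$ be the least value of $f$ over such points. For each $\varepsilon>0$ there are $\rho,\tau,\alpha,K$, depending only on $\varepsilon$ and $(d,\bar n,a,L)$, such that iteration (4) applied to $\Phi_0$ gives, from every starting point,
$$\mathbb Ef(x^K)\le f^\star+\varepsilon N,\qquad\mathbb E\|c_+(x^K)\|^2\le\varepsilon N .$$

*Proof.* Set $\rho=2(2L+\varepsilon)/\varepsilon$. Then $\Phi_0$ satisfies (M1) with constants that also depend on $\varepsilon$. We apply Lemmas 5 and 6 to $\Phi_0$.

Restricting the integral to points within $\tau$ of a minimizer in each coordinate shows that, for small $\tau$,
$$-\tau\ln\int e^{-\Phi_0/\tau}dx\le\min\Phi_0+CN\tau\ln(1/\tau).$$
Every law on the box has differential entropy at most $CN$. Hence
$$\int\Phi_0\,d\nu\le\min\Phi_0+\tau D(\nu\|\pi)+CN\tau\ln(1/\tau).\tag{15}$$
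Fix $\tau$ with $\tau+C\tau\ln(1/\tau)\le\varepsilon/2$.

Let $Q$ be one cycle. Its last stage resamples everything outside $W_d$. The density $d(\nu Q)/d\pi$ therefore equals the ratio of the marginals on $W_d$, and Lemma 5 gives
$$D(\nu\|\pi)\le C_{\tau,R}I(\nu)+\Theta|W_d|.$$
Averaging over translations of the positions shows that some translation has $|W_d|\le dN/P$. Choose $R$ with $\Theta d/P\le\frac12$. By (F3) and Lemma 5(c), $D(\nu_T\|\pi)\le N$ for some $T$ independent of $N$. Then (15) gives $\mathbb E\Phi_0(Y(T))\le f^\star+\varepsilon N/2$.

Let $n\to\infty$ in Lemma 6 and take $\alpha$ small. With $K=\lfloor T/\alpha\rfloor$, the gradient bound in (M1) yields $\mathbb E\Phi_0(x^K)\le f^\star+\varepsilon N$. Both claims follow because $f\le\Phi_0$ and $|f|\le LN$. $\blacksquare$

## V. An analytical case study

### A. Coupled double wells

Let $\psi(t)=t^2\big((t-1)^2+0.01\big)$. This function has its global minimum at zero and a non-degenerate local minimum at $\bar t\approx0.99$. On a graph of bounded degree, consider
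$$\Phi(z)=\sum_i\psi(z_i)+\frac\kappa2\sum_{\{i,j\}\text{ edge}}(z_i-z_j)^2,\qquad z\in[-2,2]^N.\tag{16}$$
For fixed $\kappa>0$, (M1)–(M3) hold uniformly in $N$ with $z^\star=0$, where $\mathcal N_1(i)$ is read as the closed graph neighborhood. The point $\bar z=(\bar t,\dots,\bar t)$ is a strict local minimizer.

On a grid of any fixed dimension, (14) shows that each subsystem moves from $\bar t$ to a neighborhood of zero, with probability at least $\frac34$, in a number of steps independent of $N$. Expanders behave differently.

**Proposition 1 (Exponential trapping).** Consider graphs of bounded degree whose Laplacians have spectral gap at least $\lambda_0>0$. There are $\kappa,\bar\tau,\bar\alpha>0$, independent of $N$, with the following property. For $0<\tau\le\bar\tau$ and $0<\alpha\le\bar\alpha$, the first $K$ iterates of (4) for (16), started at $\bar z$, all satisfy $\|z^k-\bar z\|\le\sqrt N/4$ with probability at least $1-Ke^{-N}$.

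*Proof.* Choose $b_1,b_2>0$ and $r_2\in(0,\frac14]$ such that $t\,\psi'(\bar t+t)\ge b_1t^2$ for $|t|\le2r_2$, and $t\,\psi'(\bar t+t)\ge-b_2t^2$ on the box.

Let $u=z-\bar z$ with $\|u\|\le r_2\sqrt N$. Its mean $\bar u$ satisfies $|\bar u|\le r_2$. Thus $|u_i|>2r_2$ implies $|u_i|\le2|u_i-\bar u|$. With $\kappa=4(b_1+b_2)/\lambda_0$,
$$u^\top\nabla\Phi(z)\ge b_1\|u\|^2+\big(\kappa\lambda_0-4(b_1+b_2)\big)\sum_i(u_i-\bar u)^2=b_1\|u\|^2 .$$
Also $\|\nabla\Phi(z)\|\le C\|u\|$. For small $\alpha$, with $\vartheta=\alpha b_1/2\le\frac12$, it follows that $\|u-\alpha\nabla\Phi(z)\|^2\le(1-2\vartheta)\|u\|^2$.

Put $V(u)=\exp\big(b_1\|u\|^2/(8\tau)\big)$. Projection does not increase $\|u\|$, so Gaussian integration gives
$$\mathbb E[V(u^+)\mid u]\le(1-\vartheta)^{-N/2}V(u)^{(1-2\vartheta)/(1-\vartheta)}\le e^{\vartheta N}V(u)^{1-\vartheta}.$$
Let $v_k$ be the expectation of $V(u^k)$ on the event that all earlier iterates lie in the ball of radius $r_2\sqrt N$. Jensen's inequality gives $v_{k+1}\le e^{\vartheta N}v_k^{1-\vartheta}$, so $v_k\le e^N$ for all $k$.

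A first exit at step $k$ therefore has probability at most $\exp\big(N-b_1r_2^2N/(8\tau)\big)$. For $\tau\le b_1r_2^2/16$ this is at most $e^{-N}$. Sum over $k\le K$. $\blacksquare$

### B. Comparison with d-IP

Table I shows that the two methods are complementary.

**Table I.** Guarantees for problem (1).

| | d-IP [1] | Algorithm 1 |
|---|---|---|
| network | arbitrary | polynomial volume growth |
| regularity | local | uniform, with growth on the whole box |
| initial point | near the minimizer | anywhere in the box |
| result | nearby local minimizer | global minimizer, with high probability |
| rate | superlinear in outer iterations | linear per subsystem, independent of $N$, very large constant |
| local work | matrix factorization | gradient, Hessian-vector product |
| global communication | scalars | none |

## VI. Summary and outlook

On networks of polynomial volume growth with bounded smooth subsystems, noisy gradient steps and a local median find a well-conditioned global minimizer at a rate per subsystem that does not depend on the network size. Only neighbors communicate. Without the conditioning assumption, approximate feasibility and global optimality still hold on average. Bounded degree alone is not enough for this iteration.

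We have not optimized the constants. In our proof they are at least exponential in $1/\tau$ and in the block volume, and we report no numerical experiments. It remains open whether Theorem 1 extends to trees and planar networks of exponential volume growth. It is also open whether local Newton or interior point steps can reduce the constants to a practical size.

## Appendix

### A. Proof of Lemma 1

Minimizing over $v$ in (2) turns the terms of each scalar inequality into
$$\big(\max\{0,\mu+\rho h\}^2-\mu^2\big)/(2\rho).$$
So $\Phi$ is a sum of terms with bounded Lipschitz gradients. Each term involves only subsystems at most two hops apart, and each subsystem occurs in a bounded number of terms. This gives (M1).

For $\rho\ge1$, strict complementarity gives $|\mu^\star+\rho h(x^\star)|\ge\sigma$ componentwise. The maxima therefore do not switch for $\|z-z^\star\|_\infty\le1/C$, which gives (M3).

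For (M2), write $\Delta x=x-x^\star$ and $\Delta y=y-y^\star$. The vector $F(x^\star,y)$ is linear in $\Delta y$. By item 3 of Assumption 3, its second block bounds the entries of $\Delta y$ that belong to inactive inequalities. By item 2, its first block then bounds the remaining entries. Thus $\|\Delta y\|\le C\|F(x^\star,y)\|$. Since $\|F(x,y)-F(x^\star,y)\|\le C\|\Delta x\|$ on $Z$,
$$\|\Delta y\|^2\le C_1\big(\|F(z)\|^2+\|\Delta x\|^2\big),$$
with $C_1$ independent of $\rho$.

We have $\Phi(z^\star)=f(x^\star)$. Apply item 1 with the minimizing $v$, and complete the square in $\Delta y^\top c+\frac{\rho-\rho_0}2\|c\|^2$. This yields
$$\Phi(z)-\Phi(z^\star)\ge\sigma\|\Delta x\|^2-\frac{\|\Delta y\|^2}{2(\rho-\rho_0)}+\frac\sigma2\Big(\frac{\|\Delta y\|^2}{C_1}-\|\Delta x\|^2\Big).$$
The choice $\rho=\rho_0+1+2C_1/\sigma$ proves (M2). $\blacksquare$

### B. Proof of Lemma 3

Let $\Phi_B(w)$ be the change in $\Phi$ when $z_B$ moves from $0$ to $w$. It depends on the other variables only through $u$, and $\pi_B(dw|u)\propto e^{-\Phi_B(w)/\tau}dw$. The dimension of $w$ and the Lipschitz constant of $\Phi_B$ are at most $C$.

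(a) The points of the box within distance $\tau$ of a minimizer contribute at least $C^{-1}\tau^Ce^{-\min\Phi_B/\tau}$ to the normalizing integral. The values that are not $s$-optimal therefore have probability at most $C\tau^{-C}e^{-s^2/\tau}$. Since $s^2/\tau=\tau^{-1/10}$, this is below $\tau$ for small $\tau$.

(b) By (8), all $s$-optimal values lie in a ball $\mathcal W=\{\|w\|\le Cr\}$. Enlarge $C$ so that $\mathcal W$ also contains the support of $G_Bu'+\omega_B$. For small $\tau$, (M3) gives on $\mathcal W$
$$\Phi_B(w)=\tfrac12(w-G_Bu)^\top H_{BB}(w-G_Bu)+\operatorname{const}(u)+O(r^3),$$
and $r^3/\tau=\tau^{1/5}$.

Let $\phi$ be the centered Gaussian density with covariance $\tau H_{BB}^{-1}$. By (a), $\mathcal W$ carries at least a fraction $1-\tau$ of the normalizing integral. On $\mathcal W$, the density of $\pi_B(\cdot|u)$ is therefore at least $(1-C\tau^{1/5})\,\phi(w-G_Bu)$.

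If $\|w-G_Bu'\|\le s$, replacing $u$ by $u'$ changes $\ln\phi$ by at most $C(s\tau+\tau^2)/\tau\le Cs$. For small $\tau$, the Gaussian mass outside the ball of radius $s$ is at most $\tau$. Hence
$$\pi_B(\cdot|u)\ge(1-C\tau^{1/5})\operatorname{law}(G_Bu'+\omega_B),$$
and $C\tau^{1/5}\le p$ for small $\tau$. $\blacksquare$

### C. Proof of Lemma 6

Generate the $\xi_j^k$ from the increments of $\Xi_j$. Put $t_\alpha=\alpha\lfloor t/\alpha\rfloor$ and $z(t)=z^{\lfloor t/\alpha\rfloor}$. By (F2), $z_j(\cdot)$ is the image under $\Gamma$ of the path
$$t\mapsto z_j^0-\int_0^{t_\alpha}\nabla_j\Phi(z(t'))\,dt'+\sqrt{2\tau}\,\Xi_j(t_\alpha).$$
Define
$$e_k(t)=\max_{j\in\mathcal N_k(i)}\mathbb E\sup_{t'\le t}\|z_j(t')-Y_j(t')\|,$$
$$\delta(\alpha)=C\alpha+C\sqrt\tau\;\max_j\mathbb E\sup_{t\le T}\|\Xi_j(t)-\Xi_j(t_\alpha)\|.$$
Brownian paths are continuous, so dominated convergence gives $\delta(\alpha)\to0$. Taking $\Xi_j$ of dimension $\bar n$ makes $\delta$ independent of the network.

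By (F2) and (M1), for $k\le n$ and $t\le T$,
$$e_k(t)\le\delta(\alpha)+C\int_0^te_{k+1}(t')\,dt'.$$
The box is bounded, so $e_{n+1}\le C$. Iterating $n+1$ times gives (13). $\blacksquare$
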